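# A phase transition for variable selection in canonical discriminant analysis with many groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection for $q+1$ normal populations in $p$ dimensions with a common unknown covariance matrix. The sample size $n$ satisfies $p/n\to c>0$ and $q/n\to d>0$ with $c+d<1$, and the Mahalanobis distance among the groups is bounded. The covariance matrix and the size of the true model are unrestricted. The signal of a variable is one minus its population partial Wilks' lambda. If the kick-one-out (KOO) method based on a generalized information criterion is to exclude all redundant variables, it needs a signal of order $(n^{-1}\log p)^{1/2}$. We propose a KOO method that splits the statistic along the canonical variates of the remaining variables. When there is one discriminant function, with eigenvalue $\lambda$ different from an explicit value $\lambda_c$, this method attains the smallest signal detectable by any method, including the constant. That signal has order $(n^{-1}\log p)^{1/2}$ below $\lambda_c$ and $n^{-1}\log p$ above it. For consistent selection of the whole true model, we obtain the exact constant above $\lambda_c$ and the order below it. The sufficient conditions extend to any number of discriminant functions.

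## 1 Introduction

Canonical discriminant analysis (CDA) summarizes the differences among populations $\Pi_i:N_p(\boldsymbol\mu^{(i)},\boldsymbol\Sigma)$ $(i=1,\dots,q+1)$ by linear functions of the observation vector. Let $n_i\ge1$ observations be drawn from $\Pi_i$, and put

$$
n=\sum_i n_i,\qquad \bar{\boldsymbol\mu}=\frac1n\sum_i n_i\boldsymbol\mu^{(i)},\qquad \boldsymbol\Omega=\frac1n\sum_i n_i(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})'.
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\boldsymbol\Sigma^{-1}\boldsymbol\Omega$. The corresponding $\boldsymbol\Sigma$-orthonormal eigenvectors $\boldsymbol\beta^{(a)}$ give the discriminant functions. The true model $j_*\subset\omega=\{1,\dots,p\}$ consists of the variables that appear in at least one of them. A selection method $\hat j$ is consistent if $P(\hat j=j_*)\to1$.

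For $k\in\omega$, write $\ell=\omega\setminus\{k\}$. Let $w_k$ and $t_k$ be the within-groups and total residual sums of squares of variable $k$ given the variables in $\ell$. The kick-one-out (KOO) method based on the generalized information criterion (GIC) with penalty $\alpha$ is

$$
\hat j_{\rm GIC}=\{k\in\omega\mid n\log(t_k/w_k)>\alpha q\}. \tag{1}
$$

It applies the additional information test of Rao (1948) to each variable, and goes back to Zhao *et al.* (1986) and Nishii *et al.* (1988). Fujikoshi and Sakurai (2019) gave conditions for its high-dimensional consistency with two groups. Oda *et al.* (2020) did so for $p/n\to c<1$ with $q$ and $\#(j_*)$ fixed, and left open the case in which these two numbers diverge. See Fujikoshi (2022) for a review.

Optimality has been studied under other assumptions. Kolar and Liu (2015) and Gaynanova and Kolar (2015) treated sparse models with a bounded number of groups and conditions on $\boldsymbol\Sigma$. Butucea *et al.* (2023) found the limits of grouped variable selection in a Gaussian matrix model with independent noise.

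When $q$ is large, (1) spends $q$ degrees of freedom on each variable. Yet CDA is useful precisely because a few functions describe the differences among many groups. The aim of this paper is to determine when this structure helps variable selection, and by how much. We use the asymptotic framework

$$
n\to\infty,\qquad \frac pn\to c>0,\qquad \frac qn\to d>0,\qquad b=1-c-d>0, \tag{2}
$$

with no restriction on the positive definite matrix $\boldsymbol\Sigma$, the group sizes or $\#(j_*)$. We propose a new KOO method and prove matching lower bounds when $\boldsymbol\Omega$ has rank one. Above a critical eigenvalue $\lambda_c$, the new method reduces the signal required by (1) by a factor of order $(n/\log p)^{1/2}$. Below $\lambda_c$, no method gains more than a constant factor.

The value $\lambda_c$ is known as the point where the largest sample root separates from the others, in the manner of Baik *et al.* (2005). For the roots and vectors, see Wang and Yao (2017), Bao *et al.* (2019), Bykhovskaya and Gorin (2023) and Pu *et al.* (2026). Our spectral calculation follows Benaych-Georges and Nadakuditi (2011). Johnstone and Onatski (2020) studied the power of eigenvalue-based tests below $\lambda_c$.

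A bound for invariant tests does not automatically apply to all methods, because the Hunt–Stein theorem fails for the full linear group. As in Giri *et al.* (1963), we use triangular transformations instead. The main step of our lower bound is a prior for which the triangular reduction of the data is within bounded Kullback–Leibler divergence of a fully invariant one.

Section 2 presents the method and our assumption. Section 3 gives the sufficient and the necessary conditions, and section 4 evaluates them in an example. Section 5 concludes, and the proofs are in the Appendix.

## 2 Preliminaries

A known orthogonal transformation reduces the centered data to independent matrices

$$
\boldsymbol Z\sim N_{q\times p}(\sqrt n\,\boldsymbol\Theta,\boldsymbol\Sigma\otimes\boldsymbol I),\qquad \boldsymbol U\sim N_{(n-q-1)\times p}(\boldsymbol O,\boldsymbol\Sigma\otimes\boldsymbol I),\qquad \boldsymbol\Theta'\boldsymbol\Theta=\boldsymbol\Omega .
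$$

Every $q\times p$ matrix $\boldsymbol\Theta$ can occur, whatever the group sizes. Subscripts $\ell$ and $k$ select columns.

First, we define the signal of variable $k$. Let $\sigma^{kk}=(\boldsymbol\Sigma^{-1})_{kk}$, and let $\boldsymbol\theta$ be the $k$-th column of $\boldsymbol\Theta\boldsymbol\Sigma^{-1}$ divided by $(\sigma^{kk})^{1/2}$. The matrices $\boldsymbol\Lambda=\boldsymbol\Theta\boldsymbol\Sigma^{-1}\boldsymbol\Theta'$ and $\boldsymbol\Lambda_\ell=\boldsymbol\Theta_\ell\boldsymbol\Sigma_{\ell\ell}^{-1}\boldsymbol\Theta_\ell'$ satisfy $\boldsymbol\Lambda=\boldsymbol\Lambda_\ell+\boldsymbol\theta\boldsymbol\theta'$. The signal is

$$
\rho_k^2=1-\frac{|\boldsymbol I+\boldsymbol\Lambda_\ell|}{|\boldsymbol I+\boldsymbol\Lambda|}
=\boldsymbol\theta'(\boldsymbol I+\boldsymbol\Lambda)^{-1}\boldsymbol\theta
=\sum_a\frac{\lambda_a}{1+\lambda_a}\frac{(\beta_k^{(a)})^2}{\sigma^{kk}}. \tag{3}
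$$

It is the population version of $1-w_k/t_k$, and $j_*=\{k\mid\rho_k>0\}$. Put $\rho_{\min}=\min_{k\in j_*}\rho_k$.

For $k\in j_*$, let $\nu_k$ be the probability measure whose mass at $\lambda_a$ is proportional to the $a$-th term of (3). It records through which discriminant functions the variable contributes.

Next, we define the method. Put

$$
\boldsymbol F=\boldsymbol Z_\ell(\boldsymbol U_\ell'\boldsymbol U_\ell)^{-1}\boldsymbol Z_\ell',\qquad
\boldsymbol r=\boldsymbol Z_k-\boldsymbol Z_\ell(\boldsymbol U_\ell'\boldsymbol U_\ell)^{-1}\boldsymbol U_\ell'\boldsymbol U_k .
$$

Let $l_1\ge\dots\ge l_q$ be the eigenvalues of $\boldsymbol F$, with orthonormal eigenvectors $\boldsymbol g_i$. These come from the CDA of the variables other than $k$. Put $u_i=\boldsymbol g_i'\boldsymbol r/(1+l_i)^{1/2}$, so that $t_k=w_k+\sum_iu_i^2$. By normal regression theory, given $(\boldsymbol Z_\ell,\boldsymbol U_\ell)$, the variables $w_k,u_1,\dots,u_q$ are independent and

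$$
\sigma^{kk}w_k\sim\chi^2(n-p-q),\qquad (\sigma^{kk})^{1/2}u_i\sim N(\mu_i,1),\qquad \mu_i=\frac{\sqrt n\,\boldsymbol g_i'\boldsymbol\theta}{(1+l_i)^{1/2}}. \tag{4}
$$

Let $M$ be the largest power of two not exceeding $(\log p)^{1/2}$. Divide $\{1,\dots,q\}$ into the singletons $\{1\},\dots,\{M\}$ and the nonempty sets among

$$
\Big\{i>M\ \Big|\ \frac{h-1}{M}\le\frac{l_i}{1+l_i}<\frac hM\Big\}\qquad(h=1,\dots,M).
$$

For each block $I$, put $S_I=\sum_{i\in I}u_i^2$ and $m_I=\#(I)$. Add a residual block with $S_0=w_k$ and $m_0=n-p-q$. With $m=n-p=\sum_Im_I$, the *canonical KOO method* is

$$
\hat j_{\rm C}=\{k\in\omega\mid T_k>2\log p+(\log p)^{2/3}\},\qquad
T_k=\sum_Im_I\log\frac{t_k/m}{S_I/m_I}. \tag{5}
$$

Thus $T_k$ is the homogeneity statistic of Bartlett (1937) for the blocks. It has no unknown tuning constant, and it needs one eigendecomposition per variable. Earlier uses of principal components in testing include the exact tests of Läuter (1996) and the feature scores of Witten and Tibshirani (2008).

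We use a single assumption.

**A1.** The squared Mahalanobis distance $\delta=\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Omega)$ is bounded.

Under A1, $\rho_k^2$ has the same order as $\delta-\operatorname{tr}\boldsymbol\Lambda_\ell=\|\boldsymbol\theta\|^2$, the measure of signal used by Oda *et al.* (2020).

## 3 Main Results

Let $\Delta(\lambda,\lambda')=b\lambda\lambda'-cd(1+\lambda+\lambda')$. The positive root of $\Delta(\lambda,\lambda)=0$ is

$$
\lambda_c=\frac{cd+\sqrt{cd(1-c)(1-d)}}{b}.
$$

Define

$$
H(\lambda)=\frac{\Delta(\lambda,\lambda)}{\lambda(\lambda+d)}\quad(\lambda>\lambda_c),\qquad
J(\lambda,\lambda')=-\frac{c(1-c)^2(1-d)}{\Delta(\lambda,\lambda')}\quad(0\le\lambda,\lambda'<\lambda_c),
$$

and $H(\lambda)=0$ for $\lambda\le\lambda_c$. For a probability measure $\nu$, write $H(\nu)=\int H\,d\nu$ and $J(\nu)=\iint J\,d\nu\,d\nu$. The critical signal will be

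$$
\kappa_n(\lambda)=
\begin{cases}
\dfrac{2\log p}{nH(\lambda)} & (\lambda>\lambda_c),\\[3mm]
2\Big\{\dfrac{\log p}{nJ(\lambda,\lambda)}\Big\}^{1/2} & (\lambda<\lambda_c).
\end{cases} \tag{6}
$$

To describe the means in (4), let $x_\pm=b^{-2}\{\sqrt{c(1-c)}\pm\sqrt{d(1-d)}\}^2$. Let $\mathcal W$ be the law of Wachter (1980). It has mass $(1-c/d)_+$ at zero and density

$$
\frac{b\sqrt{(x_+-x)(x-x_-)}}{2\pi d\,x(1+x)}\qquad(x_-<x<x_+).
$$

Put

$$
Q_\lambda(x)=(\lambda+c)(\lambda+d)-(b\lambda-cd)x,\qquad f_\lambda(x)=\frac{d(1+\lambda)(c+\lambda)}{Q_\lambda(x)},
$$

and let $x_\lambda$ be the zero of $Q_\lambda$ when it has one. Writing $[x]$ for the unit mass at $x$, define the measure

$$
\eta_\lambda=f_\lambda\mathcal W+H(\lambda)[x_\lambda],
$$

where the last term is absent for $\lambda\le\lambda_c$. The following lemma, proved in Appendix A, shows how the signal is spread over the canonical variates.

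**Lemma 3.1.** *Suppose that (2) and A1 hold, and let $k=k_n$.*

(i) *We have $q^{-1}\sum_i[l_i]\to\mathcal W$ weakly and $l_1\le C$ for a constant $C$. For each $\varepsilon>0$, there is a fixed $R$ such that $l_{R+1}\le x_++\varepsilon$.*

(ii) *If $0<\rho_k\to0$ and $\nu_k\to\nu$ weakly, then*

$$
\frac1{n\rho_k^2}\sum_i\mu_i^2[l_i]\to\int\eta_\lambda\,\nu(d\lambda)\quad\text{weakly}.
$$

(iii) *The measure $\eta_\lambda$ has total mass $1-c$. For $\lambda,\lambda'<\lambda_c$,*

$$
\frac1d\int f_\lambda f_{\lambda'}\,d\mathcal W-(1-c)=J(\lambda,\lambda').
$$

*For any fixed tolerance, the statements in* (i) *and* (ii) *fail with probability exponentially small in $n$.*

Above $\lambda_c$, a fixed share of the signal lies in a bounded number of coordinates. Below $\lambda_c$, it is spread over all coordinates, in general unevenly. The statistic (5) exploits both effects without knowledge of $\lambda$. The next theorem is proved in Appendix B.

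**Theorem 3.1.** *Suppose that (2) holds.*

(i) *$P(\hat j_{\rm C}\subset j_*)\to1$ uniformly over all mean vectors and covariance matrices.*

(ii) *Suppose that A1 holds, $k=k_n\in j_*$ and $\nu_k\to\nu$ weakly. Let $\gamma>1$, and assume one of the following conditions:*

C1. *$H(\nu)>0$ and $\liminf n\rho_k^2H(\nu)/(2\log p)\ge\gamma$.*

C2. *The support of $\nu$ lies in $[0,\lambda_c)$ and $\liminf n\rho_k^4J(\nu)/(4\log p)\ge\gamma$.*

*Then $P(k\notin\hat j_{\rm C})\le p^{-(\sqrt\gamma-1)^2+o(1)}$.*

Apply (ii) to the variable of $j_*$ most likely to be missed, along subsequences on which $\nu_k$ converges. The bound is $o(1/p)$ when $\gamma>4$. Since $H$ is continuous and nondecreasing, a union bound gives the following result.

**Corollary 3.1.** *Under (2) and A1, the method (5) is consistent in each of the following cases:*

(i) *$\liminf\min_a\lambda_a\ge\lambda>\lambda_c$ and $\liminf\rho_{\min}^2/\kappa_n(\lambda)>4$.*

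(ii) *$\max_a|\lambda_a-\lambda|\to0$ with $\lambda<\lambda_c$, and $\liminf\rho_{\min}^2/\kappa_n(\lambda)>2$.*

We now give the converse, proved in Appendix C. The method in it is arbitrary. It need not be invariant or efficiently computable, and it may use the value of $\lambda$.

**Theorem 3.2.** *Suppose that (2) holds. Let $0<\lambda\ne\lambda_c$ and $0<\varepsilon<1$, and let $\hat j$ be any selection method.*

(i) *There are parameters with $\operatorname{rank}(\boldsymbol\Omega)=1$ and $\lambda_1\to\lambda$, and variables $k=k_n$, such that*

$$
\rho_k^2/\kappa_n(\lambda)\to1-\varepsilon,\qquad\limsup P(k\in\hat j\subset j_*)<1 .
$$

(ii) *There are parameters with $\operatorname{rank}(\boldsymbol\Omega)=1$ and $\lambda_1\to\lambda$ such that $\limsup P(\hat j=j_*)<1$ and*

$$
\rho_{\min}^2/\kappa_n(\lambda)\to
\begin{cases}4-\varepsilon&(\lambda>\lambda_c),\\ c_0&(\lambda<\lambda_c),\end{cases}
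$$

*where $c_0>0$ depends only on $c$, $d$ and $\lambda$.*

Hence, over all rank-one models with limiting eigenvalue $\lambda$, the following hold.

- The smallest signal at which a variable can be selected while all redundant variables are excluded is $\{1+o(1)\}\kappa_n(\lambda)$.
- For $\lambda>\lambda_c$, the smallest $\rho_{\min}^2$ that permits consistency is $\{8+o(1)\}\log p/\{nH(\lambda)\}$.
- For $\lambda<\lambda_c$, that value has order $(n^{-1}\log p)^{1/2}$.

On $[0,\lambda_c)$, the function $\kappa_n$ has its unique maximum at $\lambda_0=cd/b$, where $J(\lambda_0,\lambda_0)=b(1-c)/d$. The method (1) never does better than this worst case.

**Corollary 3.2.** *Suppose that (2) holds, and that $\alpha=\alpha_n$ is nonrandom and satisfies $P(\hat j_{\rm GIC}\subset j_*)\to1$ uniformly over all parameters. If A1 holds and $\rho_k^2\le(1-\varepsilon)\kappa_n(\lambda_0)$ for some $\varepsilon\in(0,1)$, then $\limsup P(k\in\hat j_{\rm GIC})<1$, whatever the eigenvalues $\lambda_a$.*

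Indeed, by (4), the conditional probability that $k\in\hat j_{\rm GIC}$ is a fixed increasing function of $\sum_i\mu_i^2$. By Lemma 3.1, this sum is $\{1-c+o_p(1)\}n\rho_k^2$. Suppose that $P(k\in\hat j_{\rm GIC})\to1$ along a subsequence. Then the same holds for the parameters given by Theorem 3.2 (i) with $\lambda_0$ and $\varepsilon/2$, which is a contradiction.

## 4 Numerical illustration

Take $n=10{,}000$ and $p=q=3{,}000$, so that $c=d=0.3$, $\lambda_0=0.225$ and $\lambda_c=0.75$. Table 1 evaluates the asymptotic formula (6); its entries are not simulation results.

Table 1: The critical signal, and the factor by which the bound for the GIC exceeds it

| $\lambda$ | 0.225 | 0.6 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $\kappa_n(\lambda)$ | 0.0586 | 0.0410 | 0.0160 | 0.0064 | 0.0047 |
| $\kappa_n(\lambda_0)/\kappa_n(\lambda)$ | 1.0 | 1.4 | 3.7 | 9.1 | 12.4 |

The first two ratios do not depend on $n$. The last three grow like $(n/\log p)^{1/2}$.

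## 5 Conclusions

With many groups, the canonical variates of the other variables show where the additional information of a variable should be sought. In rank-one models, using them changes the order of the detectable signal when $\lambda>\lambda_c$, and at most its constant when $\lambda<\lambda_c$. The canonical KOO method attains the best constant for detecting a variable in both cases, and the best constant for consistency in the first.

The parameters in our lower bounds have nearly $p$ relevant variables and very ill-conditioned covariance matrices. Sparsity or knowledge of $\boldsymbol\Sigma$ may therefore allow smaller signals. We have not treated $\lambda=\lambda_c$, the exact constant for consistency below $\lambda_c$, or lower bounds for general $\nu$.

## Appendix

Throughout, $C$ denotes a constant not depending on $n$. The spectral measure of a unit vector $\boldsymbol y$ for $\boldsymbol F$ is $\sum_i(\boldsymbol g_i'\boldsymbol y)^2[l_i]$, and similarly for other symmetric matrices.

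## A Proof of Lemma 3.1

First, we show (i) and (ii) in probability. The matrix $\boldsymbol F$ is invariant under nonsingular transformations of the variables in $\ell$, so we may take $\boldsymbol\Sigma_{\ell\ell}=\boldsymbol I$. Outside an event of exponentially small probability,

$$
\|\boldsymbol Z_\ell\|+\|\boldsymbol U_\ell\|\le C\sqrt n,\qquad \lambda_{\min}(\boldsymbol U_\ell'\boldsymbol U_\ell)\ge n/C. \tag{A.1}
$$

On this set, $\|\boldsymbol F\|\le C$, and $\boldsymbol F$ is a $Cn^{-1/2}$-Lipschitz function of $(\boldsymbol Z_\ell,\boldsymbol U_\ell)$ in operator norm.

Fix $\varepsilon>0$, and delete from $\boldsymbol\Theta_\ell$ the singular values below $\sqrt\varepsilon$. This changes $\boldsymbol F$ by at most $C\sqrt\varepsilon$ in norm. It replaces $\boldsymbol\Lambda_\ell$ by a matrix $\boldsymbol\Lambda_0$ of rank $r\le\delta/\varepsilon$. Choose coordinates in which only the first $r$ rows of $\boldsymbol Z_\ell$ have nonzero means.

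Multiplying $\boldsymbol Z_\ell$ on the right by an independent Haar orthogonal matrix does not change the law of $\boldsymbol F$. The first $r$ rows then equal the square root of their Gram matrix times an independent uniform frame. The other rows are still independent standard normal vectors. The Gram matrix divided by $p$ differs by $o_p(1)$ from the corresponding block of $\boldsymbol I+\boldsymbol\Lambda_0/c$.

A standard normal matrix has the same representation, with limiting Gram matrix $\boldsymbol I$. Hence the truncated $\boldsymbol F$ can be coupled with $\boldsymbol D\boldsymbol F_0\boldsymbol D$ of Lemma D.1 so that their difference is $o_p(1)$ in norm. Applying that lemma along subsequences and letting $\varepsilon\to0$ gives (i). It also shows that the spectral measure of $\boldsymbol y$ for $\boldsymbol F$ tends to $\int\tau_\lambda\,\pi(d\lambda)$ whenever its spectral measure for $\boldsymbol\Lambda_\ell$ tends to $\pi$.

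For (ii), take $\boldsymbol y=\boldsymbol\theta/\|\boldsymbol\theta\|$. Since $\|\boldsymbol\Lambda-\boldsymbol\Lambda_\ell\|=\|\boldsymbol\theta\|^2\to0$, equation (3) gives

$$
\frac{\|\boldsymbol\theta\|^2}{\rho_k^2}\to\int(1+\lambda)\,d\nu,\qquad
\pi(d\lambda)=\frac{(1+\lambda)\,\nu(d\lambda)}{\int(1+\lambda)\,d\nu}.
$$

Now (ii) follows from (4) and $(1+\lambda)\tau_\lambda(dx)=(1+x)\eta_\lambda(dx)$.

Next, we obtain the exponential bounds. On (A.1), each of $l_i$, $q^{-1}\operatorname{tr}\boldsymbol F^h$ and $\boldsymbol y'\boldsymbol F^h\boldsymbol y$, with $h$ fixed, is a $Cn^{-1/2}$-Lipschitz function of the normal entries. Extend it to the whole space with the same constant and apply Gaussian concentration. Its median is located by the convergence already shown. Since the supports are bounded, moments determine weak convergence.

Finally, we show (iii), using the function $s=s(z)$ of Appendix D.1. Since $s(-1)=-1$, equation (D.2) gives

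$$
\int\frac{d\tau_\lambda}{1+x}=1-\frac{c+\lambda}{1+\lambda}.
$$

Thus $\eta_\lambda$ has mass $1-c$. Equation (D.1) gives

$$
z=\frac{(s+c)(s+d)}{bs-cd},\qquad 1+z=\frac{s(s+1)}{bs-cd}.
$$

From these equations, (D.2) and partial fractions,

$$
\int\frac{\eta_{\lambda'}(dx)}{z-x}=\frac{(bs-cd)\{(1-c)s-d(c+\lambda')\}}{s(s+d)(s-\lambda')}. \tag{A.2}
$$

Let $\lambda_0<\lambda<\lambda_c$ and $u=b\lambda-cd>0$. Since $Q_\lambda(x_+)=(\lambda-\lambda_c)^2$, we have $x_\lambda>x_+$. The roots of (D.1) at $z=x_\lambda$ are $\lambda$ and $cd(1+\lambda)/u$, and $s(x_\lambda)>\lambda_c$ is the second. At this point,

$$
bs-cd=\frac{cd(1-c)(1-d)}u,\qquad s+d=\frac{d(1-d)(c+\lambda)}u,\qquad s-\lambda'=-\frac{\Delta(\lambda,\lambda')}u,
$$

$$
(1-c)s-d(c+\lambda')=\frac{d\{c(1-c)(1-d)-\Delta(\lambda,\lambda')\}}u .
$$

Substitute these into (A.2), and use $f_\lambda(x)=d(1+\lambda)(c+\lambda)/\{u(x_\lambda-x)\}$. For $\lambda'<\lambda_c$, the result is

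$$
\frac1d\int f_\lambda f_{\lambda'}\,d\mathcal W=1-c+J(\lambda,\lambda').
$$

Both sides are analytic in $\lambda\in[0,\lambda_c)$, so the identity holds on the whole interval. □

## B Proof of Theorem 3.1

We condition on $(\boldsymbol Z_\ell,\boldsymbol U_\ell)$ and take $\sigma^{kk}=1$. Let $\varphi(x)=x-1-\log x$.

First, let $k\notin j_*$. We have

$$
T_k=\min_{v>0}\sum_Im_I\varphi\{S_I/(vm_I)\}\le\sum_Im_I\varphi(S_I/m_I),
$$

and the $S_I$ are independent $\chi^2(m_I)$ variables. Chernoff's bound gives $P\{m_I\varphi(S_I/m_I)>x\}\le2e^{-x/2}$. Hence

$$
E\exp\{t\,m_I\varphi(S_I/m_I)/2\}\le2/(1-t)\qquad(0<t<1).
$$

There are at most $2M+1$ blocks. Taking $t=1-1/\log p$, we obtain

$$
P(k\in\hat j_{\rm C})\le C(2\log p)^{2M+1}p^{-1}\exp\{-(\log p)^{2/3}/2\}=o(p^{-1}).
$$

This proves (i).

For (ii), note that $T_k/m$ is the Kullback–Leibler divergence between the probability vectors $(m_I/m)$ and $(S_I/t_k)$. Merging blocks can therefore only decrease $T_k$. It is enough to argue along subsequences, and on the events of Lemma 3.1.

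Suppose that $n\rho_k^4/\log p\to\infty$. Merge all blocks except the residual one. We have $n\rho_k^2/C\le\sum_i\mu_i^2\le Cn$. By chi-squared tail bounds,

$$
\sum_iu_i^2/t_k-q/m\ge\rho_k^2/C
$$

except with probability at most $C\exp(-n\rho_k^4/C)$. Pinsker's inequality then gives $T_k\ge n\rho_k^4/C$, which proves the claim in this case. From now on, assume $n\rho_k^4=O(\log p)$, and fix $\gamma'\in(1,\gamma)$.

Next, suppose that C1 holds. The limit in Lemma 3.1 (ii) has mass $H(\nu)$ on $(x_+,\infty)$. By Lemma 3.1 (i), there is thus a fixed $R$ such that $\sum_{i\le R}\mu_i^2\ge2\gamma'\log p$. Merge the blocks into $\{1,\dots,R\}$ and the rest, and put $X=m\sum_{i\le R}u_i^2/t_k$. Then

$$
T_k\ge(1-R/m)X-R\log(X/R)-R .
$$

Moreover, $t_k/m=1+o(1)$ outside an event of probability smaller than any power of $p^{-1}$. Outside that event, $k\notin\hat j_{\rm C}$ implies $\sum_{i\le R}u_i^2\le\{2+o(1)\}\log p$. Project $(u_1,\dots,u_R)$ on the direction of its mean. The normal tail bound shows that this has probability at most $p^{-(\sqrt{\gamma'}-1)^2+o(1)}$.

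Finally, suppose that C2 holds. Put $f=\int f_\lambda\,d\nu$. Group the indices according to a fixed dyadic partition of the range of $l_i/(1+l_i)$, joining cells of $\mathcal W$-measure zero to cells of positive measure. Keep the residual block. For large $n$, this is a merger of the blocks in (5).

Put $a_I=\sum_{i\in I}\mu_i^2$, $a_0=0$ and $a=\sum_Ia_I$. By Lemma 3.1,

$$
D^2:=\sum_I\frac{(a_I-m_Ia/m)^2}{2m_I}
=\frac{n\rho_k^4}{2}\Big\{\sum_{I\ne0}\frac{(\int_If\,d\mathcal W)^2}{d\cdot\mathcal W(I)}-(1-c)+o(1)\Big\}.
$$

As the partition is refined, the limit of the expression in braces tends to $J(\nu)$, by Lemma 3.1 (iii). We can therefore fix a partition for which $D^2\ge2\gamma'\log p$.

Let $\epsilon_I=S_I/m_I-1$ and $\bar\epsilon=\sum_Im_I\epsilon_I/m$. All $|\epsilon_I|$ are at most $n^{-1/3}$, except with probability smaller than any power of $p^{-1}$. Expanding $\varphi$ and using the Cauchy–Schwarz inequality gives

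$$
\{1+o(1)\}\sqrt{T_k}\ge\Big\{\sum_I\frac{m_I}2(\epsilon_I-\bar\epsilon)^2\Big\}^{1/2}
\ge L:=\frac1{2D}\sum_I(a_I-m_Ia/m)\epsilon_I .
$$

By (4), $EL=D$. Every $m_I$ has order $n$, and $a_I=o(n)$. The noncentral chi-squared moment generating function therefore gives

$$
\log E\,e^{t(L-D)}=\{1+o(1)\}t^2/2\qquad\text{for }|t|=O(\sqrt{\log p}).
$$

Chernoff's bound again yields $p^{-(\sqrt{\gamma'}-1)^2+o(1)}$. Letting $\gamma'\uparrow\gamma$ completes the proof. □

## C Proof of Theorem 3.2

### C.1 A prior distribution

Let $\rho^2$ be $(1-\varepsilon)\kappa_n(\lambda)$, $(4-\varepsilon)\kappa_n(\lambda)$ or $c_0\kappa_n(\lambda)$, according to the assertion being proved. Put $a=0$ for (i) and $a=2$ for (ii). Let

$$
N=\lfloor p/(\log p)^5\rfloor,\qquad p_0=p-N-1 .
$$

Let $\mathcal S$ be a uniformly chosen subset of $\{1,\dots,N\}$ of size one. In (ii) with $\lambda>\lambda_c$, take the size to be $\lfloor N/2\rfloor$ instead.

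Take $\bar{\boldsymbol\mu}=\boldsymbol0$. After an orthogonal transformation, the columns of the data are vectors in $\mathbb R^n$ whose means lie in a known subspace $\mathbb R^q$. Let $\boldsymbol y$ be uniform on the unit sphere of this subspace. With independent standard normal noise vectors, define the columns

$$
\begin{aligned}
\boldsymbol x_j&=\vartheta_j\boldsymbol y+\boldsymbol\epsilon_j\quad(j\le p_0),&
\boldsymbol x^{(0)}&=a\vartheta\boldsymbol y+\boldsymbol\epsilon^{(0)},\\
\boldsymbol x^{(t)}&=\sigma(\vartheta\boldsymbol y+\boldsymbol\epsilon^{(t)})\quad(t\in\mathcal S),&
\boldsymbol x^{(t)}&=\boldsymbol\epsilon^{(t)}\quad(1\le t\le N,\ t\notin\mathcal S).
\end{aligned}
$$

Here $\vartheta_j\sim N(0,v_j)$, with $v_j$ as in Lemma D.2, and

$$
(\sigma^2,\vartheta^2)=
\begin{cases}
\big(1,\ n(1+\lambda)\rho^2\big)&(\lambda>\lambda_c),\\
\big(1-\rho^2,\ n(1+\lambda)\rho^2\chi^2(q)/q\big)&(\lambda<\lambda_c).
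\end{cases}
$$

All these choices are independent, and $\vartheta>0$.

Given the parameters, this is a CDA model of rank one. Since $\#(\mathcal S)\vartheta^2/n\to0$, Lemma D.2 shows that $\lambda_1\to\lambda$ in prior probability. By (3), the signal of $\boldsymbol x^{(t)}$ is $\{1+o_p(1)\}\rho^2$ for $t\in\mathcal S$, and $\{1+o_p(1)\}a^2\rho^2$ for $t=0$. It is zero for the other $t$.

We now mix the columns. Let the $U_j$ be uniform on $[0,1]$, and let the $\gamma$'s be standard normal, all independent. The observed columns are

$$
\tilde{\boldsymbol x}_j=e^{LU_j}\boldsymbol x_j+L_j\sum_{i<j}\gamma_{ij}\tilde{\boldsymbol x}_i,\qquad
\tilde{\boldsymbol x}^{(t)}=\boldsymbol x^{(t)}+L^{(t)}\sum_{i\le p_0}\gamma_i^{(t)}\tilde{\boldsymbol x}_i .
$$

For each $n$, the constants are chosen sufficiently large, in the order $L,L_2,\dots,L_{p_0},L^{(N)},\dots,L^{(0)}$.

This is a nonsingular transformation of the variables, independent of the noise. It preserves $\lambda_1$ and the signals of the last $N+1$ variables. The discriminant coefficient of $\tilde{\boldsymbol x}_i$ is $-\gamma_i^{(0)}L^{(0)}$ times that of $\boldsymbol x^{(0)}$, plus a term free of $L^{(0)}$. Its diagonal entry in $\boldsymbol\Sigma^{-1}$ is $(\gamma_i^{(0)}L^{(0)})^2$, plus a term free of $L^{(0)}$. By (3), its signal tends to that of $\boldsymbol x^{(0)}$ as $L^{(0)}\to\infty$. In (ii), we can thus arrange that $\rho_{\min}^2=\{1+o_p(1)\}\rho^2$.

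On the success event of either assertion, $\hat j$ identifies $\mathcal S$; in (i), $k$ is the variable indexed by $\mathcal S$. It is enough to show that every estimator of $\mathcal S$ fails with probability bounded away from zero under the prior. We can then discard a set of parameters of prior probability $o(1)$ and choose the required parameters from the rest.

### C.2 Reduction to an invariant model

Let $\boldsymbol E=(\boldsymbol e_1,\dots,\boldsymbol e_{p_0})$ be the Gram–Schmidt orthonormalization of $\boldsymbol x_1,\dots,\boldsymbol x_{p_0}$, and let $V$ be its span.

Condition on the unmixed columns and the earlier mixed ones. The total variation distance between the laws of $\tilde{\boldsymbol x}_j$ and

$$
e^{LU_j}\boldsymbol e_j+L_j\sum_{i<j}\gamma_{ij}\tilde{\boldsymbol x}_i
$$

is at most $|\log(\boldsymbol e_j'\boldsymbol x_j)|/L+K_j/L_j$, where $K_j$ is finite and does not depend on $L_j$. The first term comes from shifting a uniform variable, and the second from shifting a normal vector. Similarly, as $L^{(t)}\to\infty$, we may replace $\boldsymbol x^{(t)}$ in $\tilde{\boldsymbol x}^{(t)}$ by its projection on $V^\perp$.

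By dominated convergence, the constants can be chosen so that the total expected error is at most $1/n$. Up to this error, the data can be generated from $\boldsymbol E$ and the projections of $\boldsymbol x^{(0)},\dots,\boldsymbol x^{(N)}$ on $V^\perp$, without knowledge of the parameters. Let $\mathsf P$ be the joint law of these reduced data and $(\boldsymbol y,\vartheta,\mathcal S)$.

Put $h=1+\lambda/c$ and $r=1-1/h$. Define $\mathsf Q$ by changing only the conditional law of $\boldsymbol E$ given $\boldsymbol y$, giving it the density

$$
h^{-p_0/2}(1-r\|\boldsymbol E'\boldsymbol y\|^2)^{-n/2} \tag{C.1}
$$

with respect to the uniform law on frames. By Lemma D.2, $\mathrm{KL}(\mathsf Q\|\mathsf P)\le C$. Hence $\mathsf Q(A)\log\{1/\mathsf P(A)\}\le C+\log2$ for every event $A$. It remains to show that every estimator of $\mathcal S$ fails with $\mathsf Q$-probability tending to one.

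The density (C.1) is matrix angular central Gaussian (Chikuse, 1990). Thus, under $\mathsf Q$, the space $V$ is spanned by $p_0$ independent $N_n(\boldsymbol0,\boldsymbol I+\lambda\boldsymbol y\boldsymbol y'/c)$ vectors, and $\boldsymbol E$ is a uniform basis of it. The compression to $\mathbb R^q$ of the projection on $V$ is

$$
\boldsymbol A=\boldsymbol F(\boldsymbol I+\boldsymbol F)^{-1},
$$

where $\boldsymbol F$ is as in Lemma D.1 with $\boldsymbol\Lambda_0=\lambda\boldsymbol y\boldsymbol y'$. Choose its eigenvectors $\boldsymbol g_i$ as functions of $V$, and put $y_i=\boldsymbol g_i'\boldsymbol y$. Given $V$, the density of $\boldsymbol y$ on the sphere is proportional to

$$
(1-r\,\boldsymbol y'\boldsymbol A\boldsymbol y)^{-n/2}. \tag{C.2}
$$

The projections of the vectors $(1+l_i)^{1/2}\boldsymbol g_i$ on $V^\perp$ are orthonormal. Complete them to a basis of $V^\perp$, and write $x_i^{(t)}$ for the coordinates of the projection of $\boldsymbol x^{(t)}$. The projection of $\vartheta\boldsymbol y$ has coordinates $\mu_i=\vartheta y_i/(1+l_i)^{1/2}$ for $i\le q$, and zero for $i>q$.

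### C.3 The case $\lambda>\lambda_c$

Condition on $V$, on $y_{i+1},\dots,y_q$ and on the direction of $(y_1,\dots,y_{i-1})$. By (C.2), the density of $y_i^2/\sum_{j\le i}y_j^2$ is a ${\rm Beta}(1/2,(i-1)/2)$ density times a nonincreasing function. Therefore

$$
\mathsf Q(y_i^2>6i^{-1}\log n)\le2n^{-3}.
$$

Let $i_0=\lceil n/\log n\rceil$. With probability tending to one,

$$
\max_{i>i_0}\mu_i^2\le C(\log n)^3/n,\qquad\sum_i\mu_i^2\le C\log n. \tag{C.3}
$$

Since $i_0=o(n)$, Lemma D.1 shows that both $l_2$ and $l_{i_0}$ tend to $x_+$. The measure $\eta_\lambda$ has no atom at $x_+$, so

$$
B^2:=\sum_{i\le i_0}\mu_i^2=\{H(\lambda)+o_p(1)\}n\rho^2. \tag{C.4}
$$

Reveal all $|y_i|$, and the signs of $y_i$ for $i\le i_0$. This can only help the estimator. By (C.2), the remaining signs are independent and uniform. Put $X_t=\sum_{i\le i_0}\mu_ix_i^{(t)}$. The posterior probability of a candidate set $S$ is proportional to

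$$
\exp\Big(\sum_{t\in S}X_t\Big)\prod_{i>i_0}\cosh\Big\{\mu_i\Big(ax_i^{(0)}+\sum_{t\in S}x_i^{(t)}\Big)\Big\}. \tag{C.5}
$$

Let $t$ minimize $X_t$ over $\mathcal S$, and let $t'$ maximize it over $\{1,\dots,N\}\setminus\mathcal S$. By the usual asymptotics for maxima of independent normal variables,

$$
X_{t'}-X_t=B\big\{\sqrt{2\log p}+\sqrt{2\log\#(\mathcal S)}-B\big\}+o_p(\log p).
$$

By (C.4) and the choice of $\rho$, this exceeds $C^{-1}\log p$ with probability tending to one, in both (i) and (ii).

Replacing $t$ by $t'$ in $\mathcal S$ changes the logarithm of the product in (C.5) by $\sum_{i>i_0}\Gamma_i$, where

$$
\Gamma_i=\log\frac{\cosh\{\mu_i(Y_i+x_i^{(t')})\}}{\cosh\{\mu_i(Y_i+x_i^{(t)})\}},\qquad
Y_i=ax_i^{(0)}+\sum_{v\in\mathcal S\setminus\{t\}}x_i^{(v)} .
$$

Condition on $V$, $\boldsymbol y$, $\mathcal S$ and the coordinates $i\le i_0$, which determine $t$ and $t'$. The $\Gamma_i$ are then independent. Since $|\tanh x|\le\min(1,|x|)$, (C.3) gives

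$$
E\Gamma_i^2\le3\mu_i^2,\qquad |E\Gamma_i|\le C\mu_i^2(N\mu_i^2+\sqrt N|\mu_i|)\le C\mu_i^2/\log n .
$$

Thus $\sum_{i>i_0}\Gamma_i=O_p(\sqrt{\log n})$. With probability tending to one, $\mathcal S$ does not maximize (C.5). A posterior mode has the largest possible probability of success, so every estimator fails with probability tending to one.

### C.4 The case $\lambda<\lambda_c$

Write $\vartheta\boldsymbol y=\{n(1+\lambda)\rho^2/q\}^{1/2}\boldsymbol Y$. By Lemma D.3, it is enough to show that the probability of success tends to zero under $\mathsf Q'$, where $\boldsymbol Y\mid V\sim N_q(\boldsymbol0,\boldsymbol K)$.

Let $\mathcal S=\{t_*\}$. Let $\mathcal L_t$ be the likelihood ratio of $t_*=t$ against $N$ columns of pure noise, given $V$ and the projection of $\boldsymbol x^{(0)}$. For any estimator $\hat t$ and any $u>0$, a change of measure gives

$$
\mathsf Q'(\hat t=t_*)\le\mathsf Q'(\mathcal L_{t_*}>u)+u/N. \tag{C.6}
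$$

Suppose that $a=0$. Given $V$, the coordinates $x_i^{(t_*)}$ are independent centered normal variables. By Lemma D.3, their variances are

$$
1+\rho^2\{f_\lambda(l_i)/d-1+o_p(1)\}\quad(i\le q),\qquad 1-\rho^2\quad(i>q),
$$

uniformly in $i$. Hence $\log\mathcal L_{t_*}$ has conditional variance $O(n\rho^4)$. Its conditional mean is

$$
\frac{n\rho^4}4\Big\{d\int(f_\lambda/d-1)^2\,d\mathcal W+b+o_p(1)\Big\}
=\frac{n\rho^4}4\{J(\lambda,\lambda)+o_p(1)\},
$$

by Lemma 3.1 (iii). This equals $\{(1-\varepsilon)^2+o_p(1)\}\log p$. Taking $u=N^{1-\varepsilon}$ in (C.6) proves (i).

Suppose that $a=2$. Then $\mathcal L_{t_*}$ is a product over $i$ of ratios of centered bivariate normal densities, with covariance matrices $\boldsymbol I_2+O(\rho^2)$. The conditional mean and variance of its logarithm are at most $Cn\rho^4\le C'c_0^2\log p$, where $C'$ does not depend on $c_0$. For small $c_0$, (C.6) with $u=N^{1/2}$ proves (ii). □

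## D Lemmas D.1, D.2, D.3 and their proofs

### D.1 Lemma D.1 and its proof

Let $\boldsymbol Z_0$ and $\boldsymbol U_0$ be independent standard normal matrices of sizes $q\times p'$ and $n'\times p'$, where $p'/n\to c$ and $n'/n\to1-d$. Put $\boldsymbol F_0=\boldsymbol Z_0(\boldsymbol U_0'\boldsymbol U_0)^{-1}\boldsymbol Z_0'$. It is known that, in probability, the empirical eigenvalue distribution of $\boldsymbol F_0$ tends to $\mathcal W$ (Wachter, 1980), and $\|\boldsymbol F_0\|\to x_+$ (Bai and Silverstein, 1998; Johnstone, 2008).

Define $s(z)$ by $c/s(z)=\int x(z-x)^{-1}\mathcal W(dx)$. The Stieltjes transform of $\mathcal W$ is described by

$$
s^2+(c+d-bz)s+cd(1+z)=0. \tag{D.1}
$$

The discriminant is $b^2(z-x_-)(z-x_+)$, and the left side at $s=\lambda$ equals $Q_\lambda(z)$. The function $s$ is negative on $(-\infty,x_-)$, and it increases from $\lambda_c$ to $\infty$ on $(x_+,\infty)$. Also, $s(-1)=-1$ and $s(0-)=-\max(c,d)$.

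**Lemma D.1.** *Let $\boldsymbol\Lambda_0$ be positive semi-definite, with bounded norm and rank at most a fixed $r$. Put $\boldsymbol D=(\boldsymbol I+\boldsymbol\Lambda_0/c)^{1/2}$ and $\boldsymbol F=\boldsymbol D\boldsymbol F_0\boldsymbol D$. Let the spectral measure of a unit vector $\boldsymbol y$ for $\boldsymbol\Lambda_0$ tend to $\pi$. Then the following hold in probability.*

(i) *The empirical eigenvalue distribution of $\boldsymbol F$ tends to $\mathcal W$, and $l_{r+1}\le x_++o_p(1)$.*

(ii) *The spectral measure of $\boldsymbol y$ for $\boldsymbol F$ tends to $\int\tau_\lambda\,\pi(d\lambda)$, where $\tau_\lambda(dx)=(1+x)\eta_\lambda(dx)/(1+\lambda)$ and*

$$
\int\frac{x}{z-x}\,\tau_\lambda(dx)=\frac{c+\lambda}{s(z)-\lambda}. \tag{D.2}
$$

(iii) *If $\boldsymbol\Lambda_0=\lambda\boldsymbol y\boldsymbol y'$ with $\lambda<\lambda_c$, then $l_1\to x_+$.*

*Proof.* The quadratic forms of $\boldsymbol F$ and $\boldsymbol F_0$ agree on a subspace of codimension at most $r$. This gives (i).

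Put $\boldsymbol M(z)=\boldsymbol F_0(z\boldsymbol I-\boldsymbol F_0)^{-1}$. For large $|z|$,

$$
\boldsymbol F(z\boldsymbol I-\boldsymbol F)^{-1}=\boldsymbol D\boldsymbol M(\boldsymbol I-\boldsymbol\Lambda_0\boldsymbol M/c)^{-1}\boldsymbol D .
$$

The law of $\boldsymbol F_0$ is orthogonally invariant. Hence the compression of $\boldsymbol M$ to the span of $\boldsymbol y$ and the range of $\boldsymbol\Lambda_0$ differs from $(c/s)\boldsymbol I$ by $o_p(1)$. Therefore

$$
\boldsymbol y'\boldsymbol F(z\boldsymbol I-\boldsymbol F)^{-1}\boldsymbol y\to\int\frac{c+\lambda}{s-\lambda}\,\pi(d\lambda).
$$

This proves the convergence in (ii), with $\tau_\lambda$ the probability measure determined by (D.2).

We identify $\tau_\lambda$ by Stieltjes inversion. For $x_-<x<x_+$, the roots of (D.1) are conjugate, so $|s|^2=cd(1+x)$ and $|s-\lambda|^2=Q_\lambda(x)$. Comparing (D.2) with the case $\lambda=0$ gives

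$$
\frac{d\tau_\lambda}{d\mathcal W}(x)=\frac{d(c+\lambda)(1+x)}{Q_\lambda(x)} .
$$

Letting $z\uparrow0$ gives $\tau_\lambda(\{0\})=(d-c)_+/(d+\lambda)$, in agreement with the same formula.

The right side of (D.2) has a pole only when $\lambda>\lambda_c$, and then at $x_\lambda$. There $dz/ds=\Delta(\lambda,\lambda)/(b\lambda-cd)^2$, which gives

$$
\tau_\lambda(\{x_\lambda\})=\frac{\Delta(\lambda,\lambda)}{(b\lambda-cd)(\lambda+d)}=\frac{(1+x_\lambda)H(\lambda)}{1+\lambda}.
$$

In (iii), an eigenvalue $z>\|\boldsymbol F_0\|$ of $\boldsymbol F$ must satisfy $(\lambda/c)\boldsymbol y'\boldsymbol M(z)\boldsymbol y=1$. The left side is decreasing in $z$. At each fixed $z>x_+$, it tends to $\lambda/s(z)<1$. □

### D.2 Lemma D.2 and its proof

Recall that $h=1+\lambda/c$. For $0\le t\le p_0$, put

$$
\bar G(t)=h(p_0-t)+n-p_0,\qquad \bar h(t)=\frac{h(n-t)}{\bar G(t)}\in[1,h],
$$

and define

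$$
v_j=\{\bar h(j-1)-1\}\frac{\bar G(0)}{\bar G(j-1)}\qquad(j=1,\dots,p_0).
$$

**Lemma D.2.** *The $v_j$ are bounded, $n^{-1}\sum_jv_j\to\lambda$, and the laws in Appendix C.2 satisfy $\mathrm{KL}(\mathsf Q\|\mathsf P)=O(1)$.*

*Proof.* We have $v_j=(h-1)(n-p_0)\bar G(0)/\bar G(j-1)^2$, which is bounded. Comparison with an integral gives $\sum_jv_j=(h-1)p_0+O(1)$.

Fix $\boldsymbol y$, and put

$$
R_j=1-\sum_{i\le j}(\boldsymbol e_i'\boldsymbol y)^2,\qquad
\zeta_j=(\boldsymbol e_j'\boldsymbol y)^2/R_{j-1},\qquad h_j=1+v_jR_{j-1}.
$$

Under $\mathsf P$, the residual of $\boldsymbol x_j$ given the earlier columns is centered normal in $n-j+1$ dimensions. Its variance is $h_j$ along the residual of $\boldsymbol y$, and one in the orthogonal directions. Hence the density of $\boldsymbol E$ is

$$
L_{\mathsf P}=\prod_jh_j^{-1/2}\{1-(1-h_j^{-1})\zeta_j\}^{-(n-j+1)/2}.
$$

Let $L_{\mathsf Q}$ denote (C.1). Let $\epsilon_1,\dots,\epsilon_n$ be independent standard normal variables, and put

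$$
G_j=h\sum_{j<i\le p_0}\epsilon_i^2+\sum_{i>p_0}\epsilon_i^2,\qquad EG_j=\bar G(j).
$$

For a uniform frame, $\boldsymbol E'\boldsymbol y$ is distributed as $p_0$ coordinates of a uniform unit vector. By (C.1), under $\mathsf Q$ it is therefore distributed as $(h/G_0)^{1/2}(\epsilon_1,\dots,\epsilon_{p_0})'$. In this representation,

$$
R_j=G_j/G_0,\qquad\zeta_j=h\epsilon_j^2/G_{j-1},\qquad 1-r\|\boldsymbol E'\boldsymbol y\|^2=\sum_{i\le n}\epsilon_i^2/G_0 .
$$

It follows that

$$
2E_{\mathsf Q}\log L_{\mathsf Q}=\Phi(0)+O(1),\qquad
\Phi(t)=(n-t)\log\frac{\bar G(t)}{n-t}-(p_0-t)\log h. \tag{D.3}
$$

On the other hand, $-\log(1-x)\ge x$ gives

$$
2\log L_{\mathsf P}\ge\sum_j\Big\{-\log h_j+(1-h_j^{-1})\,\bar h(j-1)\,\epsilon_j^2\,\frac{\bar G(j-1)}{G_{j-1}}\Big\}.
$$

Expand the $j$-th term to second order in the ratios $G_{j-1}/\bar G(j-1)$ and $G_0/\bar G(0)$. When both ratios equal one, $h_j=\bar h(j-1)$ by the choice of $v_j$. Each ratio $X$ satisfies

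$$
E(X-1)=0,\qquad E\{\epsilon_j^2(X-1)\}=O(n^{-1}),\qquad E(X-1)^4=O(n^{-2}).
$$

Its positive and negative moments of any fixed order are bounded uniformly in $j$, because $G_j\ge\sum_{i>p_0}\epsilon_i^2$. The expectation of the $j$-th term is thus $\bar h(j-1)-1-\log\bar h(j-1)+O(n^{-1})$.

Finally, $\Phi'=-(\bar h-1-\log\bar h)$ and $\Phi(p_0)=0$. Summing over $j$ gives $2E_{\mathsf Q}\log L_{\mathsf P}\ge\Phi(0)-O(1)$. Together with (D.3), this proves the lemma. □

### D.3 Lemma D.3 and its proof

In the setting of Appendix C.4, put

$$
\xi=\boldsymbol y'\boldsymbol A\boldsymbol y,\qquad \xi_0=\frac{hp_0}{\bar G(0)},\qquad
\psi(x)=\frac{nr}{q(1-rx)},\qquad
\boldsymbol K^{-1}=\boldsymbol I-\psi(\xi_0)(\boldsymbol A-\xi_0\boldsymbol I).
$$

Let $\mathsf Q'$ be obtained from $\mathsf Q$ by replacing the law of $\boldsymbol Y$ given $V$ by $N_q(\boldsymbol0,\boldsymbol K)$, whenever $\boldsymbol K$ is positive definite.

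**Lemma D.3.** *Let $0<\lambda<\lambda_c$. With probability tending to one, the eigenvalues $K_i$ of $\boldsymbol K$ lie in $[1/C,C]$, and*

$$
\frac{(1+\lambda)K_i}{1+l_i}=f_\lambda(l_i)+o_p(1)
$$

*uniformly in $i$. Moreover, $\mathsf Q'(A_n)\to0$ implies $\mathsf Q(A_n)\to0$.*

*Proof.* We have $\xi_0\to(c+\lambda)/(1+\lambda)$ and $\psi(\xi_0)\to\lambda(1+\lambda)/\{d(c+\lambda)\}$. Substitution gives

$$
K_i^{-1}=\frac{Q_\lambda(l_i)}{d(c+\lambda)(1+l_i)}+o(1).
$$

The linear function $Q_\lambda$ is positive at $0$ and at $x_+$, and $l_1\to x_+$ by Lemma D.1. This proves the first assertion. We restrict attention to such $V$.

Under $\mathsf Q$, $\|\boldsymbol Y\|^2\sim\chi^2(q)$ is independent of $(\boldsymbol y,V)$. By (C.2), the density of $\boldsymbol Y$ given $V$ is proportional to $\exp(-\|\boldsymbol Y\|^2/2)(1-r\xi)^{-n/2}$. Since $\xi=\|\boldsymbol E'\boldsymbol y\|^2$, the representation in the proof of Lemma D.2 gives $E_{\mathsf Q}|\xi-\xi_0|=O(n^{-1/2})$. Integration by parts with the vector field $\boldsymbol K\boldsymbol Y$ now yields

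$$
\operatorname{tr}\boldsymbol K=q\,E_{\mathsf Q}\big[\boldsymbol y'\boldsymbol K\{\boldsymbol I-\psi(\xi)(\boldsymbol A-\xi\boldsymbol I)\}\boldsymbol y\ \big|\ V\big]=q+O_p(\sqrt n).
$$

Therefore $\|\boldsymbol Y\|^2=q+O_p(\sqrt n)$ under $\mathsf Q'$ as well. Under $\mathsf Q'$, the variable

$$
\boldsymbol Y'\boldsymbol K^{-1}\boldsymbol Y=\|\boldsymbol Y\|^2\{1-\psi(\xi_0)(\xi-\xi_0)\}
$$

is $\chi^2(q)$. Hence $\xi-\xi_0=O_p(n^{-1/2})$ under both laws.

By Taylor expansion, $\log(d\mathsf Q/d\mathsf Q')=C_V+X$, where $C_V$ depends only on $V$ and

$$
X=\tfrac12\psi(\xi_0)(q-\|\boldsymbol Y\|^2)(\xi-\xi_0)+O\{n(\xi-\xi_0)^2\}.
$$

Thus $X=O_p(1)$ under both laws. For every $L$, we have $1\ge e^{C_V-L}\,\mathsf Q'(|X|\le L\mid V)$, so $C_V$ is bounded above in probability. Consequently $d\mathsf Q/d\mathsf Q'=O_p(1)$ under $\mathsf Q$, which proves the second assertion. □
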